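# Throwing Races Both Ways: A Layer Theorem for Doubly Unimodal Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study assignment and optimal transport between two circles when the payoff is $C^1$ and *doubly unimodal*: the difference of two rows or of two columns, even infinitesimally close ones, strictly rises once and strictly falls once. This includes squared distance between two smooth strictly convex plane curves. It also includes Gaussian and Cauchy payoffs on the line, for compactly supported marginals. For arbitrary marginals on the circles, we show that the problem splits into independent problems, one for each real number $s$, each asking for a cheapest system of chords in a disc. Their solutions give an optimal plan and a formula for its value. For $C^2$ curves of positive curvature, with densities bounded above and away from zero, the monotone branch of the optimal plan is bi-Lipschitz. An exactly solved example shows that it need not be $C^1$.

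## Introduction

In the legend, Sun Bin wins a match of three horse races for Tian Ji by giving one race away. Mackenzie [M] studied an $N$-horse version, posed by Stern as a card game. He showed that for very large $N$ one should sacrifice some number of one's weakest horses against the King's strongest, and run the rest in order.

The first step of that argument, due to Stern, is quite general. The payoff matrix is Monge on one side of the diagonal and anti-Monge on the other. For any such "mixed Monge" matrix, an optimal strategy runs some races *straight*, in order, and *throws* the others, in reverse order. This Shape Theorem does not say which races to throw, and [M] settles that question by estimates special to the card game.

Now suppose that Tian Ji is a more careful courtier, who wants the races to be close. His payoff is a bell-shaped function of the margin, so it is Monge in a band and anti-Monge on *both* sides. Races may then be thrown in either direction, one inside another. For instance, let the payoff be $-\log(1+(x-y)^2)$, with his horses rated $-100$ and $5$ and the King's rated $-5$ and $100$. It is best to lose one race by $200$ and win the other by $10$. The same pattern of signs arises when points on two convex curves are matched so as to minimize squared distance.

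This paper determines which races to throw for a class of payoffs containing both examples, with no assumption about the stables.

It is convenient to put ratings on the circle $\mathbb T=\mathbb R/\mathbb Z$. The two stables are probability measures $\mu$ and $\nu$ on $\mathbb T$. A *strategy* is a random pair $(X,Y)$ with these marginals, and we want
$$V=\max\ \mathbb E\,p(X,Y).$$
When each measure consists of $N$ equal atoms, this is the linear assignment problem.

Call a continuous function on $\mathbb T$ *unimodal* if it strictly increases on one arc and strictly decreases on the complementary arc.

**Definition.** A payoff $p\in C^1(\mathbb T^2)$ is *doubly unimodal* if the functions
$$p(\cdot,y')-p(\cdot,y),\qquad p_y(\cdot,y),\qquad p(x',\cdot)-p(x,\cdot),\qquad p_x(x,\cdot)$$
are unimodal for all $y\ne y'$ and $x\ne x'$. Subscripts denote partial derivatives.

The theorem has three ingredients.

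*The band.* Let $\alpha(y)$ and $\beta(y)$ be the points where $p_y(\cdot,y)$ is smallest and largest. After reversing the $x$-circle if necessary, they lift to increasing homeomorphisms of $\mathbb R$ that commute with adding $1$ and satisfy $\alpha<\beta<\alpha+1$ (Lemma 1.1). The *Monge band* is
$$W=\{(x,y)\in\mathbb R^2:\ \alpha(y)\le x\le\beta(y)\}.$$
A race is *straight* if it lies in $W$ modulo $\mathbb Z^2$, and *thrown* otherwise. Put
$$q(x,y)=p_y(\bar x,y)+x-\bar x,$$
where $\bar x$ is the point of $[\alpha(y),\beta(y)]$ nearest to $x$. Thus $q$ is strictly increasing in $x$. Let $\tilde p$ be the function on $\mathbb R^2$ that equals $p$ on $W$ and has $\tilde p_y=q$.

*The toll.* Charge a directed chord $z\to y$ of the King's circle the toll
$$d(z,y)=\max_x\,[\,p(x,z)-p(x,y)\,].$$
Let $U$ be a union of arcs $(z_1,y_1),\dots,(z_n,y_n)$ with disjoint closures. A *chord system* for $U$ joins the $z_i$ bijectively to the $y_j$. Let $C(U)$ be the least total toll of a chord system, with $C(\emptyset)=C(\mathbb T)=0$.

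*The levels.* Extend $\mu$ and $\nu$ periodically to $\mathbb R$. Let $A$ and $B$ be distribution functions for them, with generalized inverses $a$ and $b$. For real $s$, set
$$D(s)=\int_0^1\tilde p\big(a(t+s),b(t)\big)\,dt,\qquad \psi_s(z)=q\big(a(B(z)+s),z\big).$$
The *level problem* at $s$ is to minimize
$$E_s(U)=C(U)+\int_U\psi_s(z)\,dz$$
over finite unions of arcs. We identify sets that differ by a Lebesgue null set.

**Main Theorem (Layer Theorem).** *Let $p$ be doubly unimodal, and let $\mu,\nu$ be any probability measures on $\mathbb T$. There is a periodic function $g$, with $F=B+g$ nondecreasing, that has the following properties.*

**(a)** *For almost every $s$, the set $U_s=\{g>s\}$ is a finite union of arcs, minimizes $E_s$, and is contained in every other minimizer. In particular, the level problems determine $g$ almost everywhere.*

**(b)** *The following strategy is optimal. Give horse $a(t)$ the provisional opponent $F^{-1}(t)$. Then, for each $s$ and each chord $z\to y$ in a cheapest chord system for $U_s$, transfer mass $ds$ from opponent $z$ to opponent $y$. Almost surely, the thrown races are exactly the transferred ones.*

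**(c)** *The optimal value is*
$$V=\max_s D(s)+\int_{-\infty}^{\infty}\Big(\min\{E_s(\emptyset),E_s(\mathbb T)\}-\inf_U E_s(U)\Big)\,ds .$$

**Comments on the Main Theorem.**

(1) No constraint links one level to another. Solutions found separately turn out to be nested, and they never call for more horses than a stable contains. With $N$ horses on each side, only finitely many distinct level problems matter, and each chord is one thrown race (Corollary 3.3).

(2) Lemma 1.4 shows that the theorem covers the inner product $\langle P(x),Q(y)\rangle$, or equivalently squared distance, between two strictly convex $C^1$ curves. For compactly supported stables on the line, it covers $C^1$ payoffs $f(x-y)$ whenever $f'$ has at most three strictly monotone pieces and takes no value three times. Examples are $e^{-w^2}$, $-\log(1+w^2)$, the logistic winning probability, and their negatives.

| Payoff | Band | Toll $d(z,y)$ |
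|---|---|---|
| $\cos(x-y)$, in angles | $\lvert x-y\rvert\le\pi/2$ | length of the chord |
| $\langle P(x),Q(y)\rangle$ | $\langle P'(x),Q'(y)\rangle\ge0$ | support function of $P$ at $Q(z)-Q(y)$ |
| $-\log(1+(x-y)^2)$, on the line | $\lvert x-y\rvert\le1$ | $2\operatorname{arsinh}(\lvert z-y\rvert/2)$ |

(3) Two extreme cases are classical. For Monge costs on the circle, only a shift has to be chosen [DSS]. For concave functions of distance, where the band has in effect zero width, optimal matchings do not cross and split into layers [ABKKS, Mc]. There the layers can be read off from the data, whereas here they are the unknowns. Between these extremes, the published exact solutions that we know require special marginals: uniform ones [U, ITT], or equal ones with further restrictions and an odd cost [P].

Double unimodality is a two-sided version of the *subtwist* condition, under which uniqueness is known for absolutely continuous $\mu$ [CMN, AKM]. For strictly convex boundaries and suitable densities, Gangbo and McCann [GM] showed that the optimal plan lies on two graphs, one of them a homeomorphism. Ahmad [Ah] studied the planar case further. Our Shadow Lemma generalizes the relation between their two graphs. We also borrow the ideas of writing a robust loss as an infimal convolution [GY] and of minimizing a total variation energy one level set at a time [Ch].

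(4) Each level problem is still a minimization, and we make no claim about running times or about Stern's card matrix. For continuous $a$ and $B$, however, each chord satisfies two equations that involve no other chord (Proposition 4.2). This can be enough to finish by hand.

**Example 1.** Take squared Euclidean distance on the unit circle, so that $p=\cos(x-y)$. Then $E_s$ is the energy of a liquid in a round container. It is the length of the free surface plus the integral, over the wetted wall, of an adhesion coefficient $\psi_s$. The transport problem is a stack of independent capillarity problems.

**Example 2.** Keep this payoff, and take the densities $(1+\varepsilon\cos x)/2\pi$ and $(1-\varepsilon\cos y)/2\pi$, with $0<\varepsilon<1$. This is an instance of the town built around a lake in [CMN, AKM], with pupils concentrated on one shore and schools on the other. Nobody crosses the lake until $\varepsilon$ passes a threshold, numerically about $0.643$. Beyond it, mass
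$$\frac{\varepsilon\cos x+3\varepsilon\cos3x-2}{2\pi}\,dx$$
is thrown from $x$ to $\pi-x$ for $|x|<x^*$, and the remaining mass at these points goes to $3x$. Proposition 4.3 gives exact equations for the threshold and for $x^*$. A similar ratio of three to one appears in [P].

The same tools give a global regularity theorem. For comparison, McCann and Sosio [MS] proved local Hölder estimates on round spheres of any dimension.

**Regularity Theorem.** *Consider squared distance between two closed convex $C^2$ curves of positive curvature, with both densities bounded above and away from zero. The straight races of an optimal strategy lie almost surely on the graph of a bi-Lipschitz homeomorphism. This homeomorphism need not be $C^1$, even for analytic densities on a round circle.*

The rest of the paper is arranged as follows.

**I. Basic Results, the Monge Band and the Shadow Lemma.** Every thrown race is worth exactly as much as a straight race less a toll.

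**II. The No-Crossing Lemma.** Cheapest chords do not cross, so tolls can be added up level by level.

**III. The Layer Theorem.** One dual solution of the original problem certifies all the levels at once.

**IV. Regularity and the Number of Races to Throw.** We prove the Regularity Theorem and work out Example 2.

## I. Basic Results, the Monge Band and the Shadow Lemma

Throughout, $p$ is doubly unimodal and is also regarded as a periodic function on $\mathbb R^2$. Let $\Sigma=\{(y,z):y\le z\le y+1\}$.

**Lemma 1.1 (Rotation Lemma).** *There is a continuous function $\tau:\Sigma\to\mathbb R$ such that $\tau(y,z)$ is, modulo $1$, the maximum point of*

- *$p(\cdot,z)-p(\cdot,y)$ if $y<z<y+1$;*
- *$p_y(\cdot,y)$ if $z=y$;*
- *$-p_y(\cdot,y)$ if $z=y+1$.*

*After replacing $x$ by $-x$ if necessary, $\tau$ is strictly increasing in each variable and $\tau(y+1,z+1)=\tau(y,z)+1$.*

**Proof.** The quotient
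$$\frac{p(x,z)-p(x,y)}{(z-y)(y+1-z)}$$
extends continuously to the two edges of $\Sigma$, where it equals $p_y(x,y)$ and $-p_y(x,y)$ respectively. Its maximum point in $x$ is unique, and hence depends continuously on $(y,z)$. Since $\Sigma$ is simply connected, this point has a continuous lift $\tau$.

If $y<z<y+1$ and $x\equiv\tau(y,z)$ or $x\equiv\tau(z,y+1)$, then $p_x(x,z)=p_x(x,y)$. A unimodal function takes each value at most twice, so $x$ and $y$ determine $z$.

Fix $y$, and consider the paths $z\mapsto\tau(y,z)$ and $z\mapsto\tau(z,y+1)$ for $y<z<y+1$. Each is injective modulo $1$, and so is strictly monotone. They have no common value modulo $1$. Such a value would come from the same $z$ on both paths, and would both maximize and minimize $p(\cdot,z)-p(\cdot,y)$.

The second path begins where the first ends, so they must run in the same direction. Together they lead from $\tau(y,y)$ to $\tau(y+1,y+1)\equiv\tau(y,y)$, and by injectivity they go around the circle exactly once. The continuous integer-valued function $\tau(y+1,z+1)-\tau(y,z)$ is therefore identically $1$ or identically $-1$. In the second case, reverse $x$. □

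From now on we use this orientation. Put $\alpha(z)=\tau(z-1,z)$ and $\beta(z)=\tau(z,z)$. These have the properties stated in the Introduction. Also, for $y<z<y+1$,
$$p(\cdot,z)-p(\cdot,y)\ \text{ increases on }[\tau(z-1,y),\tau(y,z)]\ \text{ and decreases on }[\tau(y,z),\tau(z,y+1)].\tag{1}$$

The band treats the two stables symmetrically. For $x<x'$ and $y<y'$,
$$p(x,y)+p(x',y')-p(x,y')-p(x',y)=\int_y^{y'}[\,p_y(x',t)-p_y(x,t)\,]\,dt .$$
This is positive for small rectangles inside the band and negative for small rectangles outside it. On the torus, the band is thus the closure of the set of points near which this sum is always positive. That description does not change when $x$ and $y$ are interchanged. So the transposed payoff has the same band. Since the edges of the band are increasing curves, the transposed payoff needs no reversal in Lemma 1.1.

For fixed $x$, the set $\{z:(x,z)\in W\}$ is a compact interval on which $q=p_y$. Hence $\tilde p$ is well defined and continuous, and $\tilde p(x+1,z+1)=\tilde p(x,z)$.

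**Lemma 1.2.** *We have $\tilde p\le p$, with equality exactly on $W$. If $x<x'$ and $z<z'$, then*
$$\tilde p(x,z)+\tilde p(x',z')>\tilde p(x,z')+\tilde p(x',z).$$

**Proof.** To the right of the interval just described, $x<\alpha(z)$, so $q(x,z)<\min p_y(\cdot,z)$. To its left, $q(x,z)>\max p_y(\cdot,z)$. Integrating away from the interval gives the first assertion. The second holds because $q$ is strictly increasing in $x$. □

**Lemma 1.3 (Shadow Lemma).** *For every race $(x,y)$ there is a point $z$, called its shadow, such that*
$$(x,z)\in W\qquad\text{and}\qquad p(x,y)=p(x,z)-d(z,y).$$
*Likewise, there is a point $r$ with $(r,y)\in W$ such that $y$ maximizes $p(r,\cdot)-p(x,\cdot)$.*

**Proof.** If the race is straight, take the lift $z\equiv y$ with $(x,z)\in W$. Otherwise, choose the lift of $y$ for which
$$\tau(y,y)=\beta(y)<x<\alpha(y)+1=\tau(y,y+1).$$
There is a unique $z\in(y,y+1)$ with $\tau(y,z)=x$. Then $x$ attains the maximum defining $d(z,y)$, and
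$$\alpha(z)=\tau(z-1,z)<x<\tau(z,z)=\beta(z).$$
The second assertion is the first, applied to the transposed payoff. □

The shadow constructed here is a Borel function of $(x,y)$. We end the section by checking the examples.

**Lemma 1.4.** **(a)** *If $P$ and $Q$ are regular $C^1$ parametrizations of closed strictly convex plane curves, then $\langle P(x),Q(y)\rangle$ is doubly unimodal.*

**(b)** *Let $f\in C^1[-R,R]$. Suppose $f'$ consists of at most three strictly monotone pieces and takes no value three times. Then for some constant $c$ there is a doubly unimodal payoff, on circles of length $3R$, that equals $f(x-y)-c(x-y)$ whenever $|x-y|\le R$.*

The term $c(x-y)$ has the same expectation under every strategy. So (b) covers any two stables supported in a common interval of length $R$.

**Proof.** In (a), each function in the definition is a nonzero linear functional restricted to a strictly convex curve, and so is unimodal.

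For (b), we extend $f'$ to a unimodal function $\varphi$ of period $3R$. If $f'$ has one or three maximal monotone pieces, join $f'(R)$ to $f'(-R)$ linearly on $[R,2R]$. With three pieces, the hypothesis on repeated values makes the new piece run in the same direction as its two neighbors. If $f'$ has two pieces, use two linear pieces, each continuing the direction of its neighbor.

Let $c$ be the mean of $\varphi$. Then $f(w)-cw$ extends to a periodic function $f_0$ with $f_0'=\varphi-c$. It remains to show that $f_0(w+\delta)-f_0(w)$ is unimodal for $0<\delta<3R$. Its derivative vanishes exactly when $[w,w+\delta]$ is a superlevel set or a sublevel set of $\varphi$. There is exactly one set of each kind with length $\delta$. A $C^1$ function on a circle with exactly two critical points is unimodal. □

## II. The No-Crossing Lemma

The toll need not be symmetric or positive. From its definition, however, $d(z,z)=0$ and the triangle inequality holds. Also $|d(z,y)|\le L|z-y|$, where $L=\max|p_y|$. We call $z$ the *tail* and $y$ the *head* of the chord $z\to y$.

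**Lemma 2.1 (No-Crossing Lemma).** *If the chords $z\to y$ and $z'\to y'$ have four distinct endpoints and cross, then*
$$d(z,y)+d(z',y')>d(z',y)+d(z,y').$$

**Proof.** Interchanging the chords if necessary, we can choose lifts with $y<y'<z<z'<y+1$. Put $x_1=\tau(y,z')$ and $x_2=\tau(y',z)$. The right side is
$$H=p(x_1,z')-p(x_1,y)+p(x_2,z)-p(x_2,y').$$
By Lemma 1.1, neither $x_1$ nor $x_2$ is congruent to $\tau(y,z)$, so neither attains the maximum in $d(z,y)$.

*Case 1: $x_1\le x_2$.* Both points lie in $[\tau(z'-1,z),\tau(z,z')]$, where $p(\cdot,z')-p(\cdot,z)$ increases by (1). Therefore
$$d(z,y)+d(z',y')>p(x_1,z)-p(x_1,y)+p(x_2,z')-p(x_2,y')\ge H.$$

*Case 2: $x_2<x_1$.* Both points lie in $[\tau(y,y'),\tau(y',y+1)]$, where $p(\cdot,y')-p(\cdot,y)$ decreases. Therefore
$$d(z,y)+d(z',y')>p(x_2,z)-p(x_2,y)+p(x_1,z')-p(x_1,y')\ge H.\qquad\square$$

Next we extend $C$ from sets to functions. Let $\mathcal L$ be the set of functions $w$ on $\mathbb T$ with $w(z)-w(y)\le d(z,y)$ for all $z,y$. It contains each $p(x,\cdot)$, and all its members are $L$-Lipschitz. For bounded measurable $g$, define
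$$C(g)=\sup_{w\in\mathcal L}\Big(-\int_{\mathbb T}g\,w'\Big).$$
This functional is subadditive, positively homogeneous, and $L$-Lipschitz in the $L^1$ norm.

Suppose $g$ is a step function that jumps by $+1$ at $z_1,\dots,z_n$ and by $-1$ at $y_1,\dots,y_n$. We claim that
$$C(g)=\min_{\pi\in S_n}\sum_i d(z_i,y_{\pi(i)}).\tag{2}$$
Indeed, $-\int gw'=\sum w(z_i)-\sum w(y_j)$, which gives one inequality. For the other, take an optimal dual solution $\phi_i-\chi_j\le d(z_i,y_j)$ of the assignment problem in (2). The function $w(z)=\min_j[\chi_j+d(z,y_j)]$ belongs to $\mathcal L$, and it satisfies $w(z_i)\ge\phi_i$ and $w(y_j)\le\chi_j$.

In particular, $C(1_U)=C(U)$ for finite unions of arcs. We use this equation to define $C(U)$ and $E_s(U)$ for all measurable $U$. By continuity in $L^1$, the infimum of $E_s$ does not change.

The next lemma adapts the layering argument for concave costs [ABKKS, Mc]. For Euclidean chords it is closely related to the equivalence between boundary transport and the least gradient problem [GRS].

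**Lemma 2.2.** *For bounded measurable $g$,*
$$C(g)=\int_{-\infty}^\infty C(\{g>s\})\,ds.$$

**Proof.** Since $\int_{\mathbb T}w'=0$, we have $\int gw'=\int ds\int_{\{g>s\}}w'$. This shows that the left side is at most the right.

Both sides are positively homogeneous and $L$-Lipschitz in $L^1$. For the reverse inequality, it therefore suffices to treat integer-valued step functions whose jumps are all $\pm1$, since their positive multiples are dense.

Take an optimal matching in (2). By Lemma 2.1, its chords do not cross. Hence, for each chord $z\to y$, the open arc from $z$ to $y$ contains as many tails as heads. If $g$ jumps from $k$ to $k+1$ at $z$, it must then jump from $k+1$ to $k$ at $y$. The matching thus splits into chord systems for the sets $\{g>k\}$, and its toll is at least $\sum_kC(\{g>k\})$. □

**Corollary 2.3.** *Let $\psi<\psi'$ be bounded measurable functions. If $U$ minimizes $C(U)+\int_U\psi$ and $U'$ minimizes $C(U')+\int_{U'}\psi'$, then $U'\subset U$.*

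**Proof.** By Lemma 2.2 and subadditivity,
$$C(U\cup U')+C(U\cap U')=C(1_U+1_{U'})\le C(U)+C(U').$$
Compare $U$ with $U\cup U'$, compare $U'$ with $U\cap U'$, and add the two inequalities. The result is $\int_{U'\setminus U}(\psi'-\psi)\le0$. □

## III. The Layer Theorem

Call $F$ *admissible* if it is nondecreasing and right-continuous, with $F(z+1)=F(z)+1$. It is the distribution function of an imaginary stable $\rho$ of provisional opponents. Write $\zeta=F^{-1}$ and $g=F-B$, and put
$$J(F)=\int_0^1\tilde p\big(a(t),\zeta(t)\big)\,dt-C(g).$$

The plan is as follows. Lemma 3.1 shows that $J(F)$ is a sum over levels and that some strategy earns at least this much. Lemma 3.2 shows that the shadows of an optimal strategy form an imaginary stable that is best on each level separately.

**Lemma 3.1.** *Let $F$ be admissible. For every $s_0<\inf g$,*
$$J(F)=D(s_0)-\int_{s_0}^\infty E_s(\{g>s\})\,ds.\tag{3}$$
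*Moreover, the recipe in part (b) of the Main Theorem, applied to $F$, defines a strategy with payoff at least $J(F)$.*

**Proof.** Apart from a null set of pairs $(t,z)$, the inequality $z<\zeta(t)$ is equivalent to $F(z)<t$. Integrate $q(a(t),z)$ over the region $B(z)+s_0<t<F(z)$ in the cylinder $\mathbb R^2/(1,1)\mathbb Z$. Doing so in both orders gives
$$D(s_0)-\int_0^1\tilde p(a(t),\zeta(t))\,dt=\int_0^1\!\!\int_{s_0}^{g(z)}\psi_s(z)\,ds\,dz=\int_{s_0}^\infty\!\int_{\{g>s\}}\psi_s\,dz\,ds .$$
Together with Lemma 2.2, this is (3).

The function $g$ has bounded variation, with derivative $\rho-\nu$. The one-dimensional coarea formula [AFP, Theorem 3.40] says that $\{g>s\}$ is a finite union of arcs for almost every $s$. It also says that the counting measures of the initial and terminal endpoints integrate over $s$ to $(\rho-\nu)^+$ and $(\rho-\nu)^-$.

Choose the cheapest chord systems measurably, for example by taking the lexicographically first one. The transfers then turn $\rho$ into $\nu$, and their total toll is $C(g)$. For a horse $x$ with provisional opponent $z$ and final opponent $y$,
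$$p(x,y)\ge p(x,z)-d(z,y)\ge\tilde p(x,z)-d(z,y).\tag{4}$$
Taking expectations finishes the proof. □

**Lemma 3.2.** *There is an admissible $F$ such that $J(F)=V$ and $\{g>s\}$ minimizes $E_s$ for almost every $s$.*

**Proof.** Kantorovich duality for a continuous payoff on a compact space [V, Theorem 5.10] provides an optimal strategy $(X,Y)$ and functions on $\mathbb T$ satisfying
$$u(x)=\max_y[\,p(x,y)-v(y)\,],\qquad v(y)=\max_x[\,p(x,y)-u(x)\,].$$
Every optimal strategy is concentrated on the *tight* pairs, those with $u(x)+v(y)=p(x,y)$. The second formula shows that $v\in\mathcal L$. Let $M$ be the set of tight pairs in $W$. It is closed and invariant under translation by $(1,1)$.

**Step 1. Shadows of tight pairs are tight.** If $(x,y)$ is tight and has shadow $z$, then
$$p(x,z)\le u(x)+v(z)\le u(x)+v(y)+d(z,y)=p(x,z).$$
Consequently
$$(x,z)\in M\qquad\text{and}\qquad v(z)-v(y)=d(z,y).\tag{5}$$
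The transposed argument shows that $(r,y)\in M$, with $r$ as in Lemma 1.3. Every $y$ belongs to some tight pair, so *every* $y\in\mathbb R$ has a partner in $M$. This includes points outside the support of $\nu$.

**Step 2. The set $M$ is monotone.** Suppose $(x,z')$ and $(x',z)$ belong to $M$, with $x<x'$ and $z<z'$. Lemma 1.2 gives
$$p(x,z)+p(x',z')>p(x,z')+p(x',z)=u(x)+u(x')+v(z)+v(z').$$
This contradicts $p\le u+v$. So $M$ is totally ordered by the coordinatewise order.

**Step 3. The imaginary stable.** Take $X$ in $[0,1)$, and let $Z$ be the shadow of $(X,Y)$. Extend the law of $(X,Z)$ periodically along $(1,1)$. The resulting measure is carried by $M$.

Listing its mass in increasing order represents it as the image of Lebesgue measure under a map $t\mapsto(a_1(t),\zeta(t))\in M$. Both coordinates are nondecreasing and commute with adding $1$. The first marginal is $\mu$, so after translating $t$ we have $a_1=a$ except at countably many points. Put $F(z)=\sup\{t:\zeta(t)\le z\}$.

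For $w\in\mathcal L$, integration by parts gives
$$-\int gw'=\mathbb E[w(Z)-w(Y)]\le\mathbb E\,d(Z,Y).$$
By (5), equality holds for $w=v$. Thus
$$C(g)=-\int gv'=\mathbb E\,d(Z,Y),\tag{6}$$
and $J(F)=\mathbb E[p(X,Z)-d(Z,Y)]=V$.

**Step 4. The certificate.** For any measurable $U$, write
$$E_s(U)=\Big[C(U)+\int_Uv'\Big]+\int_U(\psi_s-v').\tag{7}$$
We show that for almost every $s$, the set $\{g>s\}$ minimizes both terms.

The bracket is nonnegative because $v\in\mathcal L$. Its value at $\{g>s\}$ integrates over $s$ to $C(g)+\int gv'$, by Lemma 2.2. This is zero by (6). So the bracket vanishes at $\{g>s\}$ for almost every $s$.

For the other term, fix $z$ and use Step 1 to choose $x_z$ with $(x_z,z)\in M$. If $t<F(z-)$ then $\zeta(t)<z$, and if $t>F(z)$ then $\zeta(t)>z$. By Step 2 and the monotonicity of $a$,
$$a(t)\le x_z\ \text{ for }t<F(z-),\qquad a(t)\ge x_z\ \text{ for }t>F(z).\tag{8}$$
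For almost every $z$, the function $F$ is continuous and $v$ is differentiable at $z$. Since $v-p(x_z,\cdot)$ has a minimum at $z$, we then have $v'(z)=p_y(x_z,z)=q(x_z,z)$. Taking $t=B(z)+s$ in (8) gives
$$\psi_s(z)\le v'(z)\ \text{ if }s<g(z),\qquad \psi_s(z)\ge v'(z)\ \text{ if }s>g(z).$$
Hence $\{g>s\}$ minimizes the second term of (7) whenever $\{g=s\}$ is null. This excludes only countably many $s$. □

**Proof of the Main Theorem.** It remains to arrange that the minimizers are the smallest ones. Apply Lemma 3.2 with $a$ replaced by $a+1/n$, obtaining $F_n=B+g_n$. The corresponding functions $\psi^n_s$ are strictly greater than $\psi_s$, and for each $s$ they converge uniformly to it.

The pairs $(a(t)+1/n,F_n^{-1}(t))$ lie in $W$ for almost every $t$, so the $g_n$ are uniformly bounded. By Helly's selection theorem, a subsequence of the $F_n$ converges almost everywhere to an admissible $F=B+g$.

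For almost every $s$, the indicators of $\{g_n>s\}$ converge in $L^1$ to the indicator of $\{g>s\}$ along this subsequence. Hence $\{g>s\}$ minimizes $E_s$. By Corollary 2.3, every minimizer of $E_s$ contains every $\{g_n>s\}$, and so contains $\{g>s\}$. This proves (a).

The level sets of this $F$ and those of the function in Lemma 3.2 are both minimizers. So (3) gives, for all sufficiently negative $s_0$,
$$J(F)=V=D(s_0)-\int_{s_0}^\infty\inf_UE_s(U)\,ds.\tag{9}$$

By Lemma 3.1, the strategy in (b) is optimal, and equality holds almost surely in (4). The second equality in (4) puts $(x,z)$ in $W$, so races that are not transferred are straight. For a transferred race, choose the lift of $y$ with $y<z<y+1$. The first equality in (4) gives $x\equiv\tau(y,z)$. This point lies strictly between $\beta(y)$ and $\alpha(y)+1$, so the race is thrown. This proves (b).

Finally, (3) applied to constant $g$ gives $D(s)=D(s_0)-\int_{s_0}^sE_t(\mathbb T)\,dt$. The integrand is nondecreasing and runs from $-\infty$ to $+\infty$. For sufficiently negative $s_0$, it follows that
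$$\max_sD(s)=D(s_0)-\int_{s_0}^\infty\min\{0,E_s(\mathbb T)\}\,ds.$$
Subtracting this from (9) and letting $s_0\to-\infty$ proves (c). □

**Remark.** If $\mu$ has no atoms, then $\psi_s$ is strictly increasing in $s$. By Corollary 2.3, minimizers at different levels are then nested, however they are chosen. In this case the functions $g$ in Lemma 3.2 and in the Main Theorem agree almost everywhere.

**Corollary 3.3.** *Suppose each stable consists of $N$ atoms of mass $1/N$, and let $A,B$ take values in $\frac1N\mathbb Z$. There is one level problem for each interval $(k/N,(k+1)/N)$, and only finitely many of the sets $U_s$ have chords. The recipe in (b) can be carried out with whole horses. It gives an optimal permutation, with one thrown race for each chord of each level.*

**Proof.** The function $\psi_s$, and hence its smallest minimizer, is constant for $s$ in each such interval. So $g$ and $F$ take values in $\frac1N\mathbb Z$ almost everywhere, and each horse has a single provisional opponent. Use one chord system for each interval, so that each chord carries mass $1/N$. Only finitely many intervals contribute, because $g$ is bounded. □

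## IV. Regularity and the Number of Races to Throw

We keep the notation of Lemma 3.2. Almost every straight race of any optimal strategy lies in $M$, modulo $\mathbb Z^2$.

**Theorem 4.1.** *Suppose $\mu$ has density at least $\lambda>0$, $\nu$ has density at most $\Lambda$, and each $\tau(y,\cdot)$ is $K$-Lipschitz. Then $M$ is the graph $x=T(z)$ of a nondecreasing function with Lipschitz constant at most $\max(K,\Lambda/\lambda)$.*

**Proof.** For $\delta>0$, let $S_\delta$ be the closed set of $z$ such that $v(z)-v(y)=d(z,y)$ for some $y$ with $y+\delta\le z\le y+1-\delta$. Let $S=\bigcup_\delta S_\delta$.

For such $z$ and $y$, any tight pair $(x,z)$ satisfies
$$d(z,y)=v(z)-v(y)\le p(x,z)-p(x,y).$$
This forces $x\equiv\tau(y,z)$. So $z$ has only one partner in $M$, namely $T(z)=\tau(y,z)$.

Let $z<z'<z+\delta$ be points of $S_\delta$, with corresponding points $y,y'$. Since $v\in\mathcal L$,
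$$d(z,y)+d(z',y')=v(z)-v(y)+v(z')-v(y')\le d(z',y)+d(z,y').$$
If $y<y'$, then $y<y'<z<z'<y+1$, and this contradicts Lemma 2.1. Hence $y'\le y$, and
$$T(z)\le T(z')=\tau(y',z')\le\tau(y,z')\le T(z)+K(z'-z).$$
Thus $T$ is locally $K$-Lipschitz on each $S_\delta$. Letting $\delta\to0$, we get $|T(S\cap I)|\le K|S\cap I|$ for every interval $I$, where bars denote Lebesgue measure.

Now take $(x_1,z_1),(x_2,z_2)\in M$ with $x_1<x_2$, and put $I=[z_1,z_2]$. By monotonicity, a horse in the set $G=(x_1,x_2)\setminus T(S\cap I)$ has all its partners in $I\setminus S$. By (5), the shadow of a tight thrown race lies in $S$. So almost every horse in $G$ runs straight, against an opponent in $I\setminus S$. This gives $\mu(G)\le\nu(I\setminus S)$, and therefore
$$x_2-x_1\le K|S\cap I|+\frac\Lambda\lambda\,|I\setminus S|\le\max\Big(K,\frac\Lambda\lambda\Big)(z_2-z_1).$$
Every $z$ has a partner in $M$, so the theorem follows. □

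**Proof of the Regularity Theorem.** Parametrize both curves counterclockwise at constant speed. Then $\tau(y,z)$ is the point of $P$ whose outer normal has the direction of
$$\frac{Q(z)-Q(y)}{(z-y)(y+1-z)}.$$
This vector extends to a periodic, nonvanishing $C^1$ function on $\Sigma$. The inverse Gauss map of $P$ is $C^1$ because the curvature is positive. Hence $K$ is finite, and Theorem 4.1 applies. It applies equally to the transposed problem, with the same set $M$, so $T$ is bi-Lipschitz. The last assertion is contained in Proposition 4.3 below. □

By the Main Theorem, the proportion of thrown races is $\int n(s)\,ds$, where $n(s)$ is the number of chords at level $s$. The next result locates those chords. In Example 1, it is Young's law for the contact angle.

**Proposition 4.2.** *Suppose $a$ and $B$ are continuous. Let $U$ be a finite union of arcs minimizing $E_s$, and let $z\to y$ belong to a cheapest chord system for $U$, with $y<z<y+1$. Put $x=\tau(y,z)$, and let $r$ be the point of $(\alpha(y),\beta(y))$ with $p_y(r,y)=p_y(x,y)$. Then*
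$$a(B(z)+s)=x\qquad\text{and}\qquad a(B(y)+s)=r.$$

**Proof.** The maximum in $d(z,y)$ is attained only at $x$, so $\partial_zd=p_y(x,z)$ and $\partial_yd=-p_y(x,y)$. Move either endpoint slightly while keeping the same pairing. Since $\psi_s$ is continuous, minimality gives
$$\psi_s(z)=p_y(x,z)=q(x,z),\qquad \psi_s(y)=p_y(x,y)=q(r,y).$$
The conclusion follows because $q$ is strictly increasing in its first variable. □

We now solve Example 2. Nothing above depends on the length of the circles, so we use angles:
$$A(x)=\frac{x+\varepsilon\sin x}{2\pi},\qquad B(y)=\frac{y-\varepsilon\sin y}{2\pi},\qquad \tau(y,z)=\frac{y+z+\pi}{2}.$$
For $|x|<\pi/4$, define
$$h(x)=\frac{\varepsilon(\sin x+\sin3x)-2x}{2\pi},\qquad e(x)=2\cos2x+\int_{3x}^{\pi-x}\psi_{h(x)}(z)\,dz.$$
Thus $e(x)=E_{h(x)}(I_x)$, where $I_x$ is the arc $(3x,\pi-x)$. For $0\le m\le\pi$, let $\theta(m)$ solve $\theta=\varepsilon\sin m\cos\theta$.

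**Proposition 4.3.** *There is a unique $\varepsilon_c\in(\frac12,1)$ at which $\int_0^\pi\sin2\theta(m)\,dm=2$. The optimal strategy of the Main Theorem is as follows.*

*If $0<\varepsilon\le\varepsilon_c$, no race is thrown. If $\varepsilon_c<\varepsilon<1$, let $x^*$ be the first positive zero of $e$. For $|x|<x^*$, mass $h'(x)\,dx$ is thrown from $x$ to $\pi-x$, and the remaining mass at $x$ goes to $3x$. No other races are thrown, so the thrown proportion is $2h(x^*)$.*

*For $\varepsilon$ slightly greater than $\varepsilon_c$, the map $T$ is not $C^1$.*

**Proof.** Theorem 4.1 applies with $K=\frac12$. By (8), $F=A\circ T$, so $g$ is Lipschitz.

**Step 1. The possible chords.** In Proposition 4.2 we have $x-z=r-y=w$, where $w=\pi-(x-y)\in(-\pi/2,\pi/2)$. The two equations become
$$2\pi s=w+2\varepsilon\cos\tfrac w2\,\sin\big(z+\tfrac w2\big)=w+2\varepsilon\cos\tfrac w2\,\sin\big(y+\tfrac w2\big).$$
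Since $z\not\equiv y$, they imply $x+y=z+y+w\equiv\pi\pmod{2\pi}$. Put $\xi=-w/2$, so that $|\xi|<\pi/4$. There are two possibilities:

- $x\equiv\xi$, $z\equiv3\xi$, $y\equiv\pi-\xi$, and $s=h(\xi)$;
- $x\equiv\pi+\xi$, $z\equiv\pi+3\xi$, $y\equiv-\xi$, and $s=h_-(\xi)$, where $h_-$ is $h$ with $\varepsilon$ replaced by $-\varepsilon$.

At a tail $z$ of level $s$ we have $g(z)=s$. Hence $g$ agrees there with $h(z/3)$ or with $h_-((z-\pi)/3)$. Two Lipschitz functions have the same derivative almost everywhere on the set where they agree. A Lipschitz function also maps null sets, and its set of critical points, to null sets. So for almost every $s$, at every tail of that level, $g'$ is positive and equals the derivative of the corresponding expression.

The even function $\cos\xi+3\cos3\xi$ decreases from $4$ to $-\sqrt2$ on $[0,\pi/4]$. Hence $h_-'<0$, which excludes the second possibility. Also, $h'>0$ exactly on an interval $(-x_1,x_1)$, possibly empty, with $x_1<\pi/4$. For almost every $s$, therefore, $U_s$ is empty, the whole circle, or the single arc $I_x$ with $|x|<x_1$ and $h(x)=s$.

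**Step 2. The levels that use a chord.** We have $\psi_{-s}(-z)=-\psi_s(z)$. So reflection followed by complementation exchanges the minimizers at levels $s$ and $-s$, and it takes $I_x$ to $I_{-x}$. It suffices to treat $s>0$. There the whole circle has positive energy, and is worse than the empty set.

The function $e$ is strictly increasing on $[0,x_1]$. Indeed, the endpoints of $I_x$ satisfy the equations of Proposition 4.2, so moving them has no first-order effect, while $\psi_{h(x)}$ increases with $x$.

If $e(0)\ge0$, it follows that almost no level has a chord. If $e(0)<0$, then $I_0$ beats the empty set for small $s>0$, so $x_1>0$ by Step 1. Also $e(x_1)\ge0$. Otherwise $I_{x_1}$ would beat the empty set at levels just above $h(x_1)$, where no chord is possible. So $e$ has a unique zero $x^*$ in $(0,x_1]$, and the arcs used are the $I_x$ with $|x|<x^*$. Part (b) of the Main Theorem now gives the stated strategy.

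**Step 3. The threshold.** At level $0$, write $a(B(z))=m-\theta$ and $z=m+\theta$. Then $\theta=\varepsilon\sin m\cos\theta$, and $0\le\theta<0.74<\pi/4$ for $0\le m\le\pi$. These pairs lie in the band, so $\psi_0=-\sin2\theta$. Since $dz=dm+d\theta$ and $\theta$ vanishes at both ends,
$$e(0)=2-\int_0^\pi\sin2\theta\,dm.$$
The integral is continuous and strictly increasing in $\varepsilon$, and is less than $4\varepsilon$. At $\varepsilon=1$ we have $\theta\ge0.73\sin m$, so the integral is at least
$$\int_0^\pi(1.46\sin m-0.52\sin^3m)\,dm>2.$$
This proves the assertion about $\varepsilon_c$.

At $\varepsilon=\varepsilon_c$ we have $x_1>0$, because $\varepsilon_c>\frac12$. We also have $e(x_1/2)>0$. By continuity, $0<x^*<x_1$ for slightly larger $\varepsilon$. Then $g$ has slope $h'(x^*)/3>0$ to the left of $3x^*$ and is constant immediately to its right. Hence $T=a\circ(B+g)$ has a corner there. □
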